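# The Maximum Bayes Risk of a Loop-Free Program with One Biased Coin Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatzikokolakis, Palamidessi and Panangaden compute the maximum of a protocol's Bayes risk, over all priors, by inspecting a finite set of corner points. We determine how far this computation can be improved. Consider loop-free programs, given as Boolean circuits, that draw one sample from a fixed finite source with rational probabilities. For every sufficiently large fixed integer θ, deciding whether the maximum exceeds 1 − 1/θ is NP-complete if the source is deterministic, PSPACE-complete if it is a fair coin, and EXP-complete for every other source. One biased coin, or two fair coins, therefore make exponential time necessary, with no complexity assumption. In contrast, the maximum can be approximated to polynomially many bits in polynomial space, even for finite-state protocols with loops. For explicit channel matrices the exact problem is P-complete. The P- and EXP-completeness results extend to Crowds on directed networks with one corrupted user.

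## 1 Introduction

An adversary who watches a run of an anonymity protocol wants to guess the secret behind it. The probability that the best guess fails is the *Bayes risk*. It depends on the prior distribution of the secrets, which the analyst rarely knows. Taking the maximum over priors gives a number that depends on the protocol alone. By the minimax theorem, this number is at most $r$ exactly when one randomized guessing rule fails with probability at most $r$ on every secret.

Chatzikokolakis, Palamidessi and Panangaden [9] proposed a method for computing it. One extracts the channel matrix from a model of the protocol, lists the corner points of the Bayes risk, and takes the highest. The list can be very long. A channel with $n$ equal rows has $2^n-1$ corner points, and a program with an $s$-bit secret has $n=2^s$ rows.

Linear programming removes one of these two exponentials, but it still works on the whole matrix. There is reason to hope for more, since for several related measures the extremal prior is known in advance. Multiplicative Bayes leakage is largest at the uniform prior [3], and Bayes security is attained on two secrets [8]. A similar description of the highest corner point might let us compute the maximum in polynomial space, as we can a single matrix entry.

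We show that the remaining exponential cannot be removed, and that polynomial space does not suffice unless PSPACE = EXP. The hard programs have no loops and toss a single biased coin.

### 1.1 Contribution

1. We classify loop-free programs that draw one sample from a fixed finite rational source. The table gives the complexity of deciding whether the maximum Bayes risk exceeds $1-1/\theta$, for a fixed integer $\theta$ (Theorems 4.1 and 5.2).

   | Source | Complexity | Range of $\theta$ |
   |---|---|---|
   | one outcome | NP-complete | $\theta\ge1$ |
   | a fair coin | PSPACE-complete | $\theta\ge2$ |
   | any other source | EXP-complete | $\theta\ge\theta_0$, depending on the source |

   For two fair coins one can take $\theta_0=12$. The problem in the last row is P-complete when the matrix is given explicitly.

2. For the problems in the last row, the optimal deterministic running time on programs of size $L$ is $2^{\Theta(L)}$. It is also EXP-hard to estimate, with any fixed error below $1/2$, the probability that a maximizing prior gives to the first secret bit being 1 (Corollaries 4.2 and 4.3).

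3. For almost surely terminating finite-state protocols of size $L$, we approximate the maximum within $2^{-b}$ in space polynomial in $L+b$ (Theorem 5.1). This task is PSPACE-hard already for loop-free programs with one fair coin.

4. We transfer the P- and EXP-completeness results to Crowds on directed networks (Theorem 6.1).

### 1.2 Related work

Yasuoka and Terauchi [22] proved PP-hardness of leakage bounding problems for loop-free Boolean programs. For deterministic Boolean programs with loops, bounding the Shannon leakage is PSPACE-complete [5]. Recursive programs are treated in [6]. Verifying pure differential privacy is $\mathrm{coNP}^{\#\mathrm P}$-complete without loops [13] and PSPACE-complete with them [4]. To our knowledge, no leakage measure was previously known to be EXP-hard for loop-free programs.

The closest technical precedents concern linear programming. P-completeness is known for maximum flow [14], for programs with two variables per inequality [19], and for positive linear programs [21]. Succinct zero-sum games are EXP-complete [10]. Our linear programs are more constrained: their coefficients come from a stochastic matrix whose entries are $0$, $1$, $\beta$ and $1-\beta$, for one fixed $\beta$. We take from Goldschlager, Shaw and Staples [14] the idea of simulating a circuit with geometrically decreasing weights. The passage to succinct instances follows the usual pattern [20].

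Parallel algorithms for positive linear programs [18] give polynomial-space approximations for succinct games [12]. Their cost is polynomial in the inverse error, so they give logarithmically many bits. We obtain polynomially many by combining a discretization in the style of Hochbaum and Naor [15] with the matching theorem of Fenner, Gurjar and Thierauf [11].

### 1.3 Plan of the paper

Section 2 defines the models. Section 3 encodes a circuit in a concave piecewise linear function, and Section 4 realizes that function by a channel. Section 5 treats approximation and the two exceptional sources. Section 6 concerns Crowds.

## 2 Channels, programs and probability of error

A *channel* has $n$ secrets, $m$ observables, and a stochastic matrix $p(o|a)$. For a vector $x\ge0$ indexed by secrets, write $|x|=\sum_a x_a$ and

$$V(x)=\sum_o\max_a p(o|a)\,x_a .$$

The Bayes risk at a prior $x$ is $P_e(x)=1-V(x)$. We put

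$$R=\max_{x\ge0,\ |x|=1}P_e(x),\qquad \Lambda=\frac1{1-R}.$$

Thus $R>1-1/\theta$ if and only if $\Lambda>\theta$. The number $1-R$ is the minimum of $|y|$ subject to $x\ge0$, $|x|=1$ and

$$y_o\ge p(o|a)\,x_a\quad\text{for all }a,o. \tag{1}$$

This is a linear program, so $R$ is computable in polynomial time from a rational matrix [16].

A *source* $\rho$ is a distribution on a finite set, with positive rational probabilities. It is *exceptional* if it has one outcome, or two equally likely outcomes. Two fair coins form a source with four outcomes.

A *$\rho$-program* is a Boolean circuit $P(a,j)$ with gates of fan-in at most two. The secret $a$ is a bit string, $j$ is drawn from $\rho$, and the output string is observed. The size $L$ counts gates, inputs and outputs.

A *finite-state protocol* is a circuit that computes the next state from the current state and a fresh fair coin. It also identifies the halting states and their outputs. The initial state is the secret padded with zeros, and we assume that the protocol halts almost surely on every secret. By rejection sampling, this model includes $\rho$-programs.

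In both models the matrix, and hence $R$, can be computed in time $2^{O(L)}$. We write EXP for deterministic time $2^{\mathrm{poly}}$. Reductions run in polynomial time, or in logarithmic space for P-completeness.

## 3 Piecewise linear functions that evaluate circuits

It is convenient to optimize over the observables instead of the secrets. For $y\ge0$ define

$$\Phi(y)=\sum_a\ \min_{o\,:\,p(o|a)>0}\frac{y_o}{p(o|a)} .$$

Call a secret *deterministic at $o$* if it always produces $o$. Such a secret contributes $y_o$ to $\Phi$.

**Proposition 3.1**

1. *$\Lambda=\max_{y\ge0,\,y\ne0}\Phi(y)/|y|$. In particular, $\Lambda>\theta$ if and only if $\Phi(y)-\theta|y|>0$ for some $y\ge0$.*
2. *Adding $k$ deterministic secrets at every observable increases $\Lambda$ by $k$.*
3. *The union of two channels with disjoint secrets and disjoint observables has $\Lambda=\max(\Lambda_1,\Lambda_2)$. If $\Lambda_1>\Lambda_2$, every maximizing prior is supported on the first channel.*

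**Proof** Maximize $|x|/|y|$ over the nonnegative solutions of (1) with $y\neq0$. For fixed $x\ne0$, the least value of $|y|$ is $V(x)$, so the maximum is $\Lambda$. For fixed $y$, the greatest value of $|x|$ is $\Phi(y)$. This proves part 1. In part 2, the new secrets add $k|y|$ to $\Phi(y)$.

For part 3, split a prior into its two parts $x^1,x^2$. Then

$$V(x)=V_1(x^1)+V_2(x^2)\ge |x^1|/\Lambda_1+|x^2|/\Lambda_2,$$

and each value $1/\Lambda_i$ is attained by a prior on channel $i$. □

The identity channel has $\Lambda=1$. By part 3, a program can therefore handle unused secret strings by printing them with a special flag, without changing $\Lambda$. We do this throughout.

**Definition 3.2** *A* wired circuit *is an acyclic arrangement of constants, NAND gates and links.*

- *A constant has a Boolean value and one out-port.*
- *A gate has two in-ports and two out-ports. Both out-ports carry its result.*
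- *A link joins an out-port to an in-port. Every in-port has exactly one link, and every out-port at most one.*

*The value of the circuit is the value at a designated unlinked out-port $z$ of a gate.*

A NAND gate with a constant input 1 negates its other input, and two negations copy a value. Hence every Boolean circuit can be put in this form in logarithmic space, and evaluating wired circuits is P-complete [17].

A *literal* is a pair consisting of a port and a bit. A gate with in-ports $u,u'$ and out-ports $w,w'$ has four *rows*, one for each $b,b'\in\{0,1\}$:

$$\{(u,b),\ (u',b'),\ (w,c),\ (w',c)\},\qquad c=\mathrm{NAND}(b,b').$$

Take a nonnegative variable $y_\ell$ for each literal $\ell$, and fix $\kappa\ge3$. Define $G_\kappa(y)$ as $y_{z,1}$ plus one term for each part of the circuit:

$$
\begin{array}{ll}
\text{constant of value } b \text{ at port } w: & y_{w,b}-(y_{w,0}+y_{w,1}),\\[6pt]
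\text{link } u\to w: & \displaystyle\sum_{b}\big(\min(y_{u,b},\,\kappa y_{w,b})-\kappa y_{w,b}\big),\\[12pt]
\text{gate with out-ports } w,w': & \displaystyle 2\sum_{\text{rows }Q}\ \min_{\ell\in Q}y_\ell-\sum_b(y_{w,b}+y_{w',b}).
\end{array}
$$

Each part pays for the literals at the ports it drives. A correct computation earns these payments back exactly. A wrong literal can earn something at the next part, but never more than it cost.

**Proposition 3.3** *The function $G_\kappa$ takes a positive value if and only if the circuit has value 1.*

**Proof** For each port $w$, let $t_w$ be the variable of the literal that agrees with the actual value at $w$. Let $f_w$ be the other variable.

The term of a constant equals $-f_w$. The term of a link $u\to w$ is at most

$$f_u-\kappa f_w-(\kappa t_w-t_u)_+ . \tag{2}$$

For a gate, the minima over the three incorrect rows are at most $f_u$, $f_{u'}$ and $(f_u+f_{u'})/2$. Its term is therefore at most

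$$3f_u+3f_{u'}-f_w-f_{w'}-\big(t_w+t_{w'}-2\min(t_u,t_{u'},t_w,t_{w'})\big). \tag{3}$$

Call the last quantity subtracted in (2) or (3) the *slack* of that link or gate. Slacks are nonnegative.

Add all these bounds. The coefficient of $f_w$ is $3-\kappa\le0$ at an in-port, $0$ at a linked out-port, and $-1$ at an unlinked out-port. Hence

$$G_\kappa(y)\le y_{z,1}-f_z-(\text{total slack}). \tag{4}$$

If the circuit has value 0, then $y_{z,1}=f_z$, so $G_\kappa\le0$ everywhere.

Suppose it has value 1. Set every $f_w$ to 0 and define $t$ in topological order:

- $t_w=1$ at a constant;
- $t_w=t_u/\kappa$ for a link $u\to w$;
- $t_w=t_{w'}=\min(t_u,t_{u'})$ at a gate.

The terms of all constants, links and gates vanish, and every $t_w$ is positive. So $G_\kappa(y)=t_z>0$. □

## 4 The complexity of the maximum Bayes risk

We now build channels for which $\Phi(y)-\theta|y|$ reproduces $G_\kappa$. An unfair random choice supplies the factor $\kappa$.

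**Theorem 4.1** *Let $\rho$ be a source that is not exceptional. There is an integer $\theta_0$ such that, for each fixed integer $\theta\ge\theta_0$, deciding whether $R>1-1/\theta$ is*

1. *EXP-complete for $\rho$-programs;*
2. *P-complete when the function $P(a,j)$, or its channel matrix, is given as a table.*

*For two fair coins one can take $\theta_0=12$.*

**Proof** Membership was shown in Section 2. By Proposition 3.1(2), it suffices to prove hardness for one integer $\theta$. Given a wired circuit, we construct a channel that has $\Lambda>\theta$ exactly when the circuit has value 1.

*Two fair coins.* The observables are the literals. The secrets are as follows.

| For each | Number of secrets | Output of each secret |
|---|---|---|
| row $Q$ of a gate | 2 | uniform on $Q$ |
| link $u\to w$ and bit $b$ | 3 | $(u,b)$ with probability $3/4$, otherwise $(w,b)$ |
| out-port $w$ and bit $b$ | 8 | $(w,b)$ |
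| constant of value $b$ at $w$ | 4 | $(w,b)$ |
| the port $z$ | 4 | $(z,1)$ |

The first line contributes $8\min_{\ell\in Q}y_\ell$ to $\Phi$. The second contributes

$$3\min\left(\tfrac43y_{u,b},\,4y_{w,b}\right)=4\min(y_{u,b},3y_{w,b}).$$

Subtracting $12|y|$ from the third line leaves coefficient $-4$ on the literals of out-ports and $-12$ on those of in-ports. Together with the last two lines, this gives

$$\Phi(y)-12|y|=4\,G_3(y). \tag{5}$$

Propositions 3.1 and 3.3 give the required equivalence.

*An arbitrary source.* Since $\rho$ is not exceptional, a least likely outcome has probability strictly between $0$ and $1/2$. Its complement is an event of probability $\beta\in(1/2,1)$. Put $K=\beta/(1-\beta)>1$, and fix an integer $h\geq1$ with $\kappa=K^h\ge3$.

We use two identities for nonnegative variables:

$$\min_{1\le i\le4}y_i=\max_{s\ge0}\Big[\sum_{i=1}^4\min(y_i,Ks)-3Ks\Big], \tag{6}$$

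$$\min(s_0,K^hs_h)=\max_{s_1,\dots,s_{h-1}\ge0}\Big[\sum_{i=1}^hK^{i-1}\min(s_{i-1},Ks_i)-\sum_{i=1}^{h-1}K^is_i\Big]. \tag{7}$$

To prove (6), bound the summand with the least $y_i$ by $y_i$, and the other three by $Ks$. Equality holds when $Ks=\min_i y_i$.

In (7), bounding every minimum by its first argument shows that the bracket is at most $s_0$. Using the second arguments shows that it is at most $K^hs_h$. Equality holds when $K^is_i=\min(s_0,K^hs_h)$ for $0<i<h$.

Replace each minimum in $G_\kappa$ by the corresponding bracket, with fresh auxiliary variables each time. We obtain a function

$$F(y)=\sum_e\gamma_e\min(y_{u_e},Ky_{w_e})-\sum_o g_o\,y_o$$

whose maximum over the auxiliary variables is $G_\kappa$. Here $u_e\ne w_e$, and all $\gamma_e,g_o$ lie in a finite set of nonnegative rationals that depends only on $\beta$. Choose a positive integer $N$ such that all possible values of $N\beta\gamma_e$ and $Ng_o$ are integers. Choose a positive integer $\theta$ at least as large as all possible values of $Ng_o$.

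Take one observable for each variable of $F$. For each $e$, create $N\beta\gamma_e$ secrets that produce $u_e$ with probability $\beta$ and $w_e$ otherwise. Each contributes $\beta^{-1}\min(y_{u_e},Ky_{w_e})$ to $\Phi$. At each $o$, create $\theta-Ng_o$ deterministic secrets. Then

$$\Phi(y)-\theta|y|=N\,F(y),$$

and the equivalence follows again.

Both constructions use a bounded number of secrets and observables for each part of the circuit, and both run in logarithmic space. This proves part 2.

*Succinctness.* Fix a language in EXP and an input of length $d$. A one-tape machine decides the language within $2^q$ steps, where $q\ge d$ is polynomial in $d$. We may assume that it leaves its answer in the first cell and then idles.

Each cell of the computation table has a bounded number of bits, and is a fixed function of three cells in the preceding row. Implement that function by a fixed wired block that supplies three copies of its result. Use constants for the initial row and the boundary. One last block reads the answer. The resulting wired circuit has value 1 exactly when the machine accepts.

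Name each secret and observable of the associated channel by a row number, a column number, and an index from a fixed finite set. To compute an observable from a secret and a sample of $\rho$, it suffices to perform a bounded number of the following operations:

- increment, decrement or compare counters of $O(q)$ bits;
- look up a symbol of the input;
- consult a fixed finite table.

This gives a $\rho$-program of size $O(q)$, constructible in polynomial time, and proves part 1. □

Constant functions are concave. So the task in [9, Proposition 3.4], verifying that a given concave function bounds the Bayes risk, is also EXP-hard for these programs.

**Corollary 4.2** *For $\rho$ and $\theta$ as in Theorem 4.1, the problem can be solved in time $2^{O(L)}$ on programs of size $L$. There is $\delta>0$ such that no deterministic Turing machine solves it in time $O(2^{\delta L})$.*

**Proof** The upper bound is in Section 2. By the time hierarchy theorem, some language is decidable in time $2^{O(d)}$ but not in time $O(2^d)$. For this language the reduction has $q=O(d)$, so $L\le cd$ for a constant $c$. Take $\delta=1/c$. □

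**Corollary 4.3** *Let $\rho$ be a source that is not exceptional. Suppose a $\rho$-program comes with the promise that all its maximizing priors are supported on secrets with one common first bit. Determining that bit is EXP-hard.*

**Proof** Apply the construction to a circuit and to its negation. Let the first secret bit select one of the two programs, and print this bit with the output. Exactly one of the two channels has $\Lambda>\theta$. By Proposition 3.1(3), it supports every maximizing prior. □

Thus even a rough location of the highest corner point cannot be found in polynomial space, unless PSPACE = EXP.

**Example 4.4 (A maximum with exponentially many digits)** Feed the constant 1 through $D=2^q$ negations, where $q\ge1$, and apply the construction for two fair coins. The program has size $O(q)$, and all matrix entries are multiples of $1/4$. The circuit has value 1, so $\Lambda>12$.

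Along the chain, each link satisfies $t_w\le(t_u+\text{slack})/3$, and each gate satisfies $t_w\le t_u+\text{slack}$. Hence $t_z\le3^{-D}|y|+(\text{total slack})$. By (4) and (5), $\Lambda\le12+4\cdot3^{-D}$. Therefore

$$0<R-\frac{11}{12}\le\frac{3^{-D}}{36},$$

and the denominator of $R$ exceeds $3^{2^q}$.

## 5 Approximation and the two exceptional sources

The gap in Example 4.4 is doubly exponentially small. We now show that EXP-hardness disappears for gaps of size $2^{-\mathrm{poly}(L)}$, unless PSPACE = EXP. We use two published results.

- Deciding whether a bipartite graph on $N$ vertices has a perfect matching has uniform circuits of quasi-polynomial size and depth $O(\log^2N)$ [11].
- Integer determinants have uniform circuits of polynomial size and polylogarithmic depth [1].

By depth-first evaluation [2], both problems are solvable in polylogarithmic space. So are graph reachability and integer arithmetic. Such algorithms run in polynomial space on an exponentially long input whose bits are computable in polynomial space, because each bit can be recomputed when needed.

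**Theorem 5.1** *Given an almost surely terminating finite-state protocol of size $L$ and an integer $b\ge1$, one can approximate $R$ within $2^{-b}$ in space polynomial in $L+b$.*

**Proof** First, a matrix entry $p(o|a)$ can be compared with a given rational in polynomial space. Discard the states that cannot reach a halting state with output $o$. On the remaining non-halting states, the probabilities of producing $o$ satisfy a nonsingular linear system with coefficients in $\frac12\mathbb Z$. Apply Cramer's rule.

Put $v=1-R$ and $M=(n+m)2^b$. For $x\in\{0,\dots,M\}^n$ define

$$W(x)=\sum_o\max_a\lceil p(o|a)x_a\rceil,\qquad v_M=\min_{x\ne0}\frac{W(x)}{|x|}.$$

Since $W\ge V$, we have $v_M\ge v$. Conversely, let $x^*$ be a maximizing prior and put $x_a=\lceil Mx_a^*\rceil$. Then $|x|\ge M$ and $W(x)\le V(x)+m\le Mv+n+m$. Hence

$$v\le v_M\le v+2^{-b}. \tag{8}$$

For $1\le k\le M$, form a bipartite graph $B_k$. Its left side has $k$ copies of each pair $(a,i)$, and its right side has $M$ copies of each pair $(o,j)$, where $1\le i,j\le M$. Join the copies of $(a,i)$ to those of $(o,j)$ when $i\,p(o|a)>j-1$.

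Given a set $S$ of left vertices, let $x_a$ be the largest $i$ for which $S$ contains a copy of $(a,i)$, or 0 if there is none. Then $S$ has exactly $M\,W(x)$ neighbours. Also $|S|\le k|x|$, and for every $x$ some $S$ attains equality. By Hall's theorem, $B_k$ has a matching covering its left side if and only if $k/M\le v_M$.

This is a perfect matching question: reject if the left side is larger, and otherwise pad it with vertices adjacent to the whole right side. The graph has $2^{O(L+b)}$ vertices, and adjacency is decidable in polynomial space. So the test runs in polynomial space.

Let $k^*$ be the largest $k$ that passes, or 0 if none does. Since $v\le1$, (8) gives

$$v-1/M\le k^*/M\le v+2^{-b}.$$

Return $1-k^*/M$. □

We can now complete the classification of sources.

**Theorem 5.2** *Fix an integer $\theta$. Deciding whether $R>1-1/\theta$ is NP-complete for deterministic loop-free programs if $\theta\ge1$. It is PSPACE-complete for loop-free programs with one fair coin if $\theta\ge2$.*

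**Proof** *No randomness.* Here $\Phi(y)=\sum_o|P^{-1}(o)|\,y_o$, so $\Lambda$ is the largest size of a preimage. Any $\theta+1$ distinct secrets with the same output certify $\Lambda>\theta$.

For hardness, take a Boolean formula. The secrets are pairs $(w,i)$, with $w$ an assignment and $0\le i\le\theta$. Print $(w,0)$ if $w$ satisfies the formula, and $(w,i)$ otherwise. Then $\Lambda=\theta+1$ if the formula is satisfiable, and $\Lambda=1$ if not.

*One fair coin.* Form a multigraph on the observables, with one edge for each secret that has two different outputs. Let $e(S)$ count the edges inside $S$, and let $d(S)$ count the secrets that are deterministic at a member of $S$. For $S_t=\{o:y_o>t\}$ we have

$$\Phi(y)=\int_0^\infty\big(2e(S_t)+d(S_t)\big)\,dt,\qquad |y|=\int_0^\infty|S_t|\,dt .$$

As in the analysis of densest subgraphs [7], the ratio is therefore maximized by an indicator vector:

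$$\Lambda=\max_{S\ne\emptyset}\frac{2e(S)+d(S)}{|S|}. \tag{9}$$

Thus $1-R$ has denominator at most $2n$. It either equals $1/\theta$ or differs from it by at least $1/(2n\theta)$. An approximation within $1/(8n\theta)$ decides the problem, which is in PSPACE by Theorem 5.1.

By Proposition 3.1(2), it suffices to prove hardness for $\theta=2$. Take a polynomial-space machine that halts within $T=2^{\mathrm{poly}}$ steps and has a unique accepting configuration. Let halting and invalid configurations be their own successors.

The observables are pairs $(c,i)$ of a configuration and a time $0\le i\le T$. For $i<T$, the secret $(c,i)$ prints $(c,i)$ or $(\mathrm{next}(c),i+1)$ according to the coin. Add two deterministic secrets at $(c_{\rm start},0)$ and two at $(c_{\rm accept},T)$.

Every vertex below level $T$ has exactly one edge to a higher level. So the graph is a forest, and each tree has exactly one vertex at level $T$. If $S$ induces $k$ components, then

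$$2e(S)+d(S)-2|S|=d(S)-2k .$$

This is positive exactly when $S$ is connected and contains both distinguished vertices. Such a set exists if and only if the machine accepts. □

This proof also shows that the approximation task of Theorem 5.1 is PSPACE-hard for loop-free programs with one fair coin.

With loops, the task is PSPACE-hard for every fixed error below $1/2$. Let the protocol simulate a polynomial-space machine, print a constant if it accepts, and print the secret otherwise. Then $R$ is $1-1/n$ or $0$.

For loop-free programs and a fixed error below $1/2$, the first part of Theorem 5.2, with $\theta$ large, gives NP-hardness. We do not determine where that problem lies between NP and PSPACE.

## 6 Application: Crowds

In Crowds, an initiator sends a message to a uniformly chosen neighbour. Each honest recipient forwards it in the same way with probability $p_f$, and otherwise delivers it. The secret is the honest initiator. The observable is the user who first hands the message to a corrupted user. As in [9], we condition each row on the event that such a detection occurs.

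The example in [9] restricts communication to a grid. We consider directed networks, in which a user chooses among its out-neighbours. Call a network *shallow* if

- it has one corrupted user;
- every honest user has between one and four out-neighbours;
- it is acyclic, and every directed path has at most three links.

A *succinct description* is a circuit that recognizes user names and lists their out-neighbours.

**Theorem 6.1** *Fix a rational $p_f\in(0,1)$. Deciding whether Crowds on a shallow directed network has maximum Bayes risk greater than $16/17$ is P-complete for explicit networks, and EXP-complete for succinctly described ones.*

**Proof** The matrix can be computed by enumerating paths, so membership follows from Section 2.

For hardness, start from an instance $P(a,j)$ of Theorem 4.1 with two fair coins and $\theta=12$. Write the outcome of the coins as $j\in\{1,2,3,4\}$. Create the following honest users:

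- for each observable $o$, an *exit*, linked only to the corrupted user;
- for each $o$ and $j$, a *relay* $(o,j)$, linked only to the exit of $o$;
- for each secret $a$, a *sender*, linked to the four relays $(P(a,j),j)$.

The network is shallow. It can be built in logarithmic space from a table for $P$, and a circuit for $P$ gives a succinct description.

A message from sender $a$ is detected with probability $p_f^2$, whichever relay it takes. Conditioned on detection, it is seen at exit $o$ with probability $p(o|a)$. When the exit of $o$ or one of its four relays initiates a message, only that exit can be detected.

The Crowds channel is therefore the channel of $P$ with five deterministic secrets added at every observable. By Proposition 3.1(2), its value of $\Lambda$ exceeds 17 exactly when that of $P$ exceeds 12. □

The proof relies on the direction of the links. It does not settle the complexity for undirected networks.
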